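# Decoupling by Averaging: A Short Proof of the Hessian Structure of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhu, Wu, Wang and Ge studied the first-layer Hessian of a wide random two-layer ReLU network with $c$ classes. Their decoupling theorem says that this matrix has $c-1$ outlying eigenvalues, whose eigenspace is recovered by a Kronecker approximation. We give a short, self-contained proof. One second-moment computation shows that the Jacobian of the network may be replaced by its average over inputs. The triangle inequality then places both matrices close to the same matrix of rank $c-1$. The proof needs no relation between the width and the input dimension, and it also gives decoupling in spectral norm. Finally, we correct the closed form that was stated for the top eigenspace: each neuron must be weighted by its probability of being active.

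## 1 Introduction

The Hessian of a neural network classifier often has a few large eigenvalues, about as many as there are classes (Sagun et al., 2017; Papyan, 2020). Wu et al. (2020) explain this through their *decoupling conjecture*: the Hessian of a layer is close to the Kronecker product of its output Hessian and its input auto-correlation. Their main theorem concerns the top eigenspace of a two-layer network at initialization.

The apparent obstacle is dependence. The input, the activation pattern and the softmax output are all functions of the same random vector. The original argument sets out to show that they are nearly independent, and takes more than twenty lemmas. It uses central limit theorems for both layers, conditioning on pairs of coordinates, polynomial expansions of Frobenius norms, and projections to finite dimension. This leads to our question:

> *Can the decoupling theorem be proved without analyzing this dependence?*

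It can. The quadratic form of the Hessian is a squared $L^2$ norm, in which the softmax appears only through a contraction. A contraction cannot enlarge an error, however it is correlated with that error. It therefore suffices to show that the Jacobian, applied to any fixed direction, is close to its mean.

### 1.1 Outline

**A short proof of the decoupling theorem:** Section 3 states the results and sketches the argument. Appendix A gives the complete proof from three elementary lemmas. Its only limit theorem is the weak law of large numbers. The original statement takes input dimension $d=n^{1+\alpha}$, where $n$ is the width. Here $n$ and $d$ may tend to infinity at any relative speed.

**A corrected formula for the top eigenspace:** The same argument handles the output Hessian and identifies its top eigenspace. This space is not the subspace of the row space of the second-layer weights given by Wu et al. Its overlap with any such subspace is asymptotically below $0.83$ (Proposition 3.3). The statement of the decoupling theorem is unaffected.

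### 1.2 Related Works

**Kronecker factorization:** Kronecker approximations of the Fisher matrix were developed for optimization by Heskes (2000) and Martens and Grosse (2015). The theorem proved here is due to Wu et al. (2020), and we know of no other proof of it. We use their observation that the mean of a nonnegative input dominates its auto-correlation. Like them, we write squared Frobenius norms using an independent copy of the input.

**Mean gradients and outliers:** The closest ideas are those of Karakida, Akaho and Amari. For the squared loss, Karakida et al. (2019a) identify the top eigenvectors of the Fisher matrix of a wide random network with the input-averaged gradients. They also show, using the Gram matrix of the gradients, that centering removes the outliers when there are enough samples. Our Lemma A.1 is a two-layer population version of this idea, proved from scratch. Karakida et al. (2019b) study eigenvalue statistics and outliers for softmax outputs. These results concern the Fisher matrix itself. We add the $L^2$ comparison that handles the softmax and the Kronecker approximation together.

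**Kernels and random matrices:** The kernel in Lemma A.1 is the degree-zero arc-cosine kernel of Cho and Saul (2009), up to normalization. Its concentration at large width is familiar from the neural tangent kernel (Jacot et al., 2018). Lemma A.3 is an elementary relative of the perturbation theorem of Davis and Kahan (1970). Dong et al. (2025) treat the dependence caused by ReLU and softmax by Lindeberg interpolation, in order to study the block-diagonal structure of the Hessian.

## 2 Preliminaries and Notations

**Basic Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The orthogonal projection onto a subspace $S$ is $P_S$. The space $\mathbf 1^\perp\subset\mathbb R^c$ consists of the vectors whose entries sum to zero.

**Neural Network:** Fix $c\ge2$. The weights $U\in\mathbb R^{n\times d}$ and $W\in\mathbb R^{c\times n}$ are independent, with i.i.d. entries of law $\mathcal N(0,1/d)$ and $\mathcal N(0,1/n)$ respectively. They are $W^{(1)}$ and $W^{(2)}$ in Wu et al. The input $x\in\mathbb R^d$ has i.i.d. entries distributed as $\max\{\mathcal N(0,1),0\}$. Put

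$$
D=\operatorname{diag}(\mathbb I[Ux\ge0]),\qquad z=WDUx,\qquad p=\operatorname{softmax}(z),
$$

$$
G=WD,\qquad A=\operatorname{diag}(p)-pp^\top .
$$

Thus $G$ is the Jacobian of the logits in the pre-activations, and $A$ is the Hessian of the cross-entropy loss in the logits. For every input, $\|G\|\le\|W\|$, $0\preceq A\preceq I$ and $A\mathbf 1=0$.

**Expectations:** A prime denotes evaluation at an independent copy $x'$ of $x$, with the same weights. The symbol $\mathbb E$ averages over $x$ and $x'$ with the weights fixed, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. We set $\bar G=\mathbb EG$, $\bar A=\mathbb EA$ and $\mu=\mathbb Ex$. Since $\mathbb Ex_j=(2\pi)^{-1/2}$ and $\mathbb Ex_j^2=1/2$,

$$
\|\mu\|^2=\frac d{2\pi},\qquad \operatorname{Cov}(x)\preceq\tfrac12 I. \tag{1}
$$

The symbols $\mathbb E_w$ and $\Pr_w$ refer to the weights. So do $o_P(1)$ and $O_P(1)$, which mean tending to zero and bounded in probability as $n,d\to\infty$. For example, $\mathbb E_w\|W\|_F^2=c$, so $\|W\|=O_P(1)$ by Markov's inequality.

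**Hessians:** As in Wu et al., the output Hessian of the first layer, its layer-wise Hessian and the Kronecker approximation are

$$
M=\mathbb E[G^\top AG],\qquad H=\mathbb E[G^\top AG\otimes xx^\top],\qquad \widehat H=M\otimes\mathbb E[xx^\top].
$$

**Definition 2.1 (Subspace Overlap).** For subspaces $S,T$ of the same dimension $r$,

$$
\operatorname{Overlap}(S,T)=\frac{\operatorname{tr}(P_SP_T)}r=1-\frac{\|P_S-P_T\|_F^2}{2r}.
$$

This is the mean squared cosine of the canonical angles. The last expression shows that $\sqrt{1-\operatorname{Overlap}}$ is a metric.

## 3 Hessian Structure for Wide Two-Layer ReLU Networks

The main theorem is the following. Taking $d=n^{1+\alpha}$ in (2) gives Theorem 4.1 of Wu et al.

**Theorem 3.1 (Decoupling Theorem).** Let $V_1$ and $V_2$ be the spans of the $c-1$ leading eigenvectors of $H$ and $\widehat H$. For every $\epsilon>0$, as $n,d\to\infty$,

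$$
\Pr_w\big[\operatorname{Overlap}(V_1,V_2)>1-\epsilon\big]\to1,
\qquad
\Pr_w\left[\frac{\lambda_c(H)}{\lambda_{c-1}(H)}<\epsilon\right]\to1. \tag{2}
$$

In addition, $\|H-\widehat H\|/\|H\|=O_P(d^{-1/2})$.

The last assertion is the spectral-norm form of the decoupling conjecture for this layer. The proof also shows that $V_1$ and $V_2$ are uniquely defined with probability tending to one.

Wu et al. further compare $M$ with $M^*=\mathbb E[G'^\top AG']$, in which the activation pattern is resampled. The next theorem contains the overlap and eigenvalue assertions of their Theorem 4.2.

**Theorem 3.2.** Let $S_1$ and $S_2$ be the spans of the $c-1$ leading eigenvectors of $M$ and $M^*$, and let

$$
S_0=\bar G^\top\mathbf 1^\perp=\{\mathbb E[D]\,W^\top b:\ b\in\mathbf 1^\perp\}.
$$

Any two of $S_0,S_1,S_2$ have overlap $1-o_P(1)$, and $\lambda_c(M)/\lambda_{c-1}(M)=o_P(1)$.

**Remark.** Their Theorem 4.2 also gives a closed form for this eigenspace, without the factor $\mathbb E[D]$. That form comes from their Lemma B.1, which asserts that the row sums of a Gaussian weight matrix tend to zero. The lemma is used to conclude that every neuron is active with probability tending to $1/2$. However, the row sums of $U$ and $W$ are standard normal in every dimension. The next proposition shows that the factor $\mathbb E[D]$ cannot be dropped. Here and below,

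$$
\kappa=\frac{\pi-\arccos(1/\pi)}{2\pi}\approx0.3016>\frac14 .
$$

**Proposition 3.3.** Let $\mathcal R$ be the row space of $W$. For $i=1,2$,

$$
\frac{\operatorname{tr}(P_{\mathcal R}P_{S_i})}{c-1}=\frac1{4\kappa}+o_P(1),\qquad \frac1{4\kappa}\approx0.829 .
$$

The left side is an upper bound on the overlap of $S_i$ with every $(c-1)$-dimensional subspace of $\mathcal R$.

**Proof Sketch for Theorem 3.1.** We replace every factor by its average, and define

$$
M_0=\bar G^\top\bar A\,\bar G,\qquad H_0=M_0\otimes\mu\mu^\top .
$$

**(1) The Jacobian is close to its mean.** Two independent inputs meet at a nearly deterministic angle, so $GG'^\top$ is close to the constant $\kappa I$. It follows that $\bar G$ is well conditioned, and that $(G-\bar G)a$ is small in $L^2$ for every fixed unit vector $a$ (Lemma A.1).

**(2) Structure of $M_0$.** The logits have bounded second moment, so $\bar A$ is bounded below on $\mathbf 1^\perp$. Hence $M_0$ has rank $c-1$, and its nonzero eigenvalues stay away from zero (Lemma A.2).

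**(3) Comparison with $H_0$.** At a direction $Y\in\mathbb R^{n\times d}$, the quadratic forms of $H$, $\widehat H$ and $H_0$ are the squared $L^2$ norms of

$$
A^{1/2}GYx,\qquad A^{1/2}GYx',\qquad A^{1/2}\bar GY\mu .
$$

For $\|Y\|_F=1$, these vectors differ by $o_P(\sqrt d)$ in $L^2$. The nonzero eigenvalues of $H_0$ have order $d$, so both $V_1$ and $V_2$ are close to the range of $H_0$ (Lemma A.3).

## 4 Limitations and Conclusions

The decoupling theorem follows from three facts: the mean of the input dominates its covariance, the kernel $GG'^\top$ is nearly constant, and the logits are bounded in probability. Neither the limiting law of the logits nor their dependence on the activations is needed. Like the original theorem, the result covers the first layer of a two-layer network at initialization, with a fixed number of classes. We make no claim about trained networks or centered inputs.

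## References

- Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1), 1970.
- Z. Dong, Y. Zhang, J. Yao and R. Sun. Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809, 2025.
- T. Heskes. On "natural" learning and pruning in multilayered perceptrons. *Neural Computation*, 12(4), 2000.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- R. Karakida, S. Akaho and S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. *NeurIPS*, 2019a. arXiv:1906.02926.
- R. Karakida, S. Akaho and S. Amari. Pathological spectra of the Fisher information metric and its variants in deep neural networks. arXiv:1910.05992, 2019b.
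- J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- V. Papyan. Traces of class/cross-class structure pervade deep learning spectra. *Journal of Machine Learning Research*, 21, 2020.
- L. Sagun, U. Evci, V. U. Güney, Y. Dauphin and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- Y. Wu, X. Zhu, C. Wu, A. Wang and R. Ge. Dissecting Hessian: Understanding common structure of Hessian in neural networks. arXiv:2010.04261, 2020.

## Appendix A: Main Proof

### A.1 Properties of the Mean Jacobian

**Lemma A.1.** Let $\delta=\sup_{\|a\|=1}\|(G-\bar G)a\|_{L^2}$. Then $\bar G\bar G^\top=\kappa I+o_P(1)$ and $\delta=o_P(1)$.

**Proof of Lemma A.1.** Let $R=GG'^\top-\kappa I$. Write the $i$-th column of $W$ as $g_i/\sqrt n$, with $g_i\sim\mathcal N(0,I_c)$. Then

$$
GG'^\top=\frac1n\sum_{i=1}^nD_{ii}D'_{ii}\,g_ig_i^\top .
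$$

Fix $x$ and $x'$. As functions of the weights, the summands are i.i.d. Their mean is $kI$, where $k=\Pr_w[D_{11}=D'_{11}=1]$. Their mean squared Frobenius norm is at most $\mathbb E_w\|g_1\|^4=c(c+2)$. Therefore

$$
\mathbb E_w\|R\|_F^2\le\frac{c(c+2)}n+c(k-\kappa)^2. \tag{3}
$$

If $x,x'$ are nonzero and meet at angle $\theta$, then $k=(\pi-\theta)/(2\pi)$. Indeed, the projection of a row of $U$ onto a plane containing $x,x'$ has uniform direction, and it must fall in a wedge of angle $\pi-\theta$.

By the law of large numbers, $\|x\|^2/d$ and $\|x'\|^2/d$ tend to $1/2$, and $x^\top x'/d$ tends to $1/(2\pi)$, in probability over the inputs. Hence $\cos\theta\to1/\pi$ and $k\to\kappa$ in probability. Since $k$ is bounded, $\mathbb E(k-\kappa)^2\to0$. Averaging (3) over the inputs and applying Markov's inequality gives

$$
\mathbb E\|R\|_F^2=o_P(1).
$$

The first claim follows because $\bar G\bar G^\top-\kappa I=\mathbb ER$.

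For the second, put $\Delta=G-\bar G$. Centering $R$ in $x$ gives $\Delta G'^\top$, and centering this in $x'$ gives $\Delta\Delta'^\top$. Centering never increases a second moment, so

$$
\delta^4=\|\mathbb E[\Delta^\top\Delta]\|^2
\le\|\mathbb E[\Delta^\top\Delta]\|_F^2
=\mathbb E\operatorname{tr}(\Delta^\top\Delta\,\Delta'^\top\Delta')
=\mathbb E\|\Delta\Delta'^\top\|_F^2
\le\mathbb E\|R\|_F^2 . \qquad\square
$$

### A.2 Structure of $M_0$

**Lemma A.2.** With probability tending to one, $M_0=\bar G^\top\bar A\bar G$ has rank $c-1$ and range $S_0$. Moreover, $1/\lambda_{c-1}(M_0)=O_P(1)$.

**Proof of Lemma A.2.** Every $p_j$ is at least $e^{-2\|z\|}/c$. A unit vector $b\in\mathbf 1^\perp$ satisfies $\sum_j(b_j-t)^2\ge1$ for all real $t$. Thus

$$
b^\top Ab=\sum_jp_j\,(b_j-p^\top b)^2\ge e^{-2\|z\|}/c .
$$

By Jensen's inequality, $b^\top\bar Ab\ge\gamma:=e^{-2\mathbb E\|z\|}/c$. Since $\bar A\mathbf 1=0$, the matrix $\bar A$ has range $\mathbf 1^\perp$ and $\lambda_{c-1}(\bar A)\ge\gamma$.

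Next, $\mathbb E_w\|z\|^2=\frac cn\mathbb E_w\|DUx\|^2\le c\|x\|^2/d$, so $\mathbb E_w\mathbb E\|z\|^2\le c/2$. Hence $\mathbb E\|z\|=O_P(1)$ and $1/\gamma=O_P(1)$.

Since $\kappa>1/4$, Lemma A.1 gives $\bar G\bar G^\top\succeq I/4$ with probability tending to one. On this event $\bar G$ has rank $c$, so $M_0$ has range $\bar G^\top\mathbf 1^\perp=S_0$, of dimension $c-1$. Its nonzero eigenvalues are those of $\bar A^{1/2}\bar G\bar G^\top\bar A^{1/2}\succeq\bar A/4$. Thus $\lambda_{c-1}(M_0)\ge\gamma/4$. $\square$

### A.3 From Quadratic Forms to Eigenspaces

**Lemma A.3.** Let $B,B_0$ be positive semidefinite $N\times N$ matrices, where $B_0$ has rank $r$ and $1\le r<N$. Suppose that $\eta<1/2$ and

$$
\Big|\sqrt{v^\top Bv}-\sqrt{v^\top B_0v}\Big|\le\eta\sqrt{\lambda_r(B_0)}\qquad\text{for all unit vectors }v .
$$

Then $\lambda_r(B)\ge\lambda_r(B_0)/4$ and $\lambda_{r+1}(B)/\lambda_r(B)\le4\eta^2<1$. The top $r$ eigenspace of $B$ has overlap at least $1-4\eta^2$ with the range of $B_0$.

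**Proof of Lemma A.3.** Rescale so that $\lambda_r(B_0)=1$. For unit $v$, we have $v^\top Bv\ge1/4$ on the range of $B_0$ and $v^\top Bv\le\eta^2$ on its kernel. The min-max principle gives $\lambda_r(B)\ge1/4$ and $\lambda_{r+1}(B)\le\eta^2$.

Let $P$ and $P_0$ project onto the top $r$ eigenspace of $B$ and the range of $B_0$. Since $P\preceq4B$, every unit $v\in\ker B_0$ has $\|Pv\|\le2\eta$. So $P(I-P_0)$ has spectral norm at most $2\eta$ and rank at most $r$. Hence

$$
r-\operatorname{tr}(PP_0)=\|P(I-P_0)\|_F^2\le4r\eta^2 .\qquad\square
$$

### A.4 Structure of the Output Hessian

**Proof of Theorem 3.2.** At a unit vector $a\in\mathbb R^n$, the square roots of the quadratic forms of $M$, $M^*$ and $M_0$ are

$$
\|A^{1/2}Ga\|_{L^2},\qquad\|A^{1/2}G'a\|_{L^2},\qquad\|A^{1/2}\bar Ga\|_{L^2}.
$$

Since $\|A^{1/2}\|\le1$ for every input, each of the first two is within $\delta$ of the third. Apply Lemma A.3 to $(M,M_0)$ and $(M^*,M_0)$, with $r=c-1$ and $\eta=\delta/\sqrt{\lambda_{c-1}(M_0)}$. By Lemmas A.1 and A.2, $\eta=o_P(1)$. This gives the eigenvalue ratio and the two overlaps with $S_0$. The remaining overlap follows because $\sqrt{1-\operatorname{Overlap}}$ is a metric. $\square$

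### A.5 Structure of the Layer-wise Hessian

**Proof of Theorem 3.1.** Let $v\in\mathbb R^{nd}$ be a unit vector. Reshape it row by row into $Y\in\mathbb R^{n\times d}$, so that $\|Y\|_F=1$. The identity $v^\top(B\otimes yy^\top)v=(Yy)^\top B(Yy)$ gives

$$
\begin{aligned}
\sqrt{v^\top Hv}&=\|A^{1/2}GYx\|_{L^2},\\
\sqrt{v^\top\widehat Hv}&=\|A^{1/2}GYx'\|_{L^2},\\
\sqrt{v^\top H_0v}&=\|A^{1/2}\bar GY\mu\|_{L^2},
\end{aligned} \tag{4}
$$

where $H_0=M_0\otimes\mu\mu^\top$. For $y\in\{x,x'\}$, write

$$
GYy-\bar GY\mu=GY(y-\mu)+(G-\bar G)Y\mu .
$$

The first term has $L^2$ norm at most $\|W\|\,\|Y(y-\mu)\|_{L^2}\le\|W\|$, by (1). The second has $L^2$ norm at most $\delta\|Y\mu\|\le\delta\|\mu\|$. Since $\|A^{1/2}\|\le1$ for every input, each of the first two quantities in (4) is within $\|W\|+\delta\|\mu\|$ of the third.

By Lemma A.2, $H_0$ has rank $c-1$ with probability tending to one, and $\lambda_{c-1}(H_0)=\|\mu\|^2\lambda_{c-1}(M_0)$. By (1) and Lemmas A.1 and A.2,

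$$
\eta:=\frac{\|W\|+\delta\|\mu\|}{\sqrt{\lambda_{c-1}(H_0)}}
=\frac{\|W\|\sqrt{2\pi/d}+\delta}{\sqrt{\lambda_{c-1}(M_0)}}=o_P(1).
$$

So, with probability tending to one, Lemma A.3 applies to both $(H,H_0)$ and $(\widehat H,H_0)$. Together with the triangle inequality for $\sqrt{1-\operatorname{Overlap}}$, it gives

$$
\frac{\lambda_c(H)}{\lambda_{c-1}(H)}\le4\eta^2,\qquad\operatorname{Overlap}(V_1,V_2)\ge1-16\eta^2 .
$$

This proves (2).

For the additional assertion, the first two quantities in (4) differ by at most $\|W\|\,\|Y(x-x')\|_{L^2}\le\|W\|$. Hence

$$
\|H-\widehat H\|\le2\|W\|\,\|H\|^{1/2}+\|W\|^2 .
$$

Lemma A.3 also gives $\|H\|\ge\lambda_{c-1}(H_0)/4$, so $1/\|H\|=O_P(1/d)$. Dividing by $\|H\|$ finishes the proof. $\square$

### A.6 Comparison with the Row Space of $W$

This subsection is not needed for either theorem.

**Proof of Proposition 3.3.** The law of large numbers gives $WW^\top=I+o_P(1)$. Repeat the computation of (3) with $x'=x$ and with $1/2$ in place of $\kappa$. Now $k=1/2$ unless $x=0$, which has probability $2^{-d}$. Therefore

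$$
\mathbb E_w\mathbb E\big\|GG^\top-\tfrac12I\big\|_F^2\le\frac{c(c+2)}n+c\,2^{-d}.
$$

Since $D^2=D$, it follows that $W\bar G^\top=\mathbb E[GG^\top]=\frac12I+o_P(1)$. Using $P_{\mathcal R}=W^\top(WW^\top)^{-1}W$ and Lemma A.1, we obtain, uniformly over nonzero $b\in\mathbb R^c$,

$$
\frac{\|P_{\mathcal R}\bar G^\top b\|^2}{\|\bar G^\top b\|^2}
=\frac{b^\top\bar GW^\top(WW^\top)^{-1}W\bar G^\top b}{b^\top\bar G\bar G^\top b}
=\frac1{4\kappa}+o_P(1).
$$

Averaging over an orthonormal basis of $S_0$ proves the formula with $S_0$ in place of $S_i$. It transfers to $S_1$ and $S_2$, because $\|P_{\mathcal R}\|_F\le\sqrt c$ and $\|P_{S_i}-P_{S_0}\|_F=o_P(1)$ by Theorem 3.2. Finally, every subspace $T\subset\mathcal R$ has $P_T\preceq P_{\mathcal R}$, which gives the bound on overlaps. $\square$
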